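# A Short Proof of a Corrected Theorem on Distributed Constraint Optimization with Flocking Behavior

Claude

*Autonomous unpublished manuscript*

This paper revisits the flocking algorithm of Yang, Zhang, and Chen for double-integrator agents with local costs and local velocity constraints. The costs are strictly convex, their gradients differ by bounded terms from a common multiple of the identity, and the constraint sets are compact and convex with a common point. The published theorem asserts optimal velocity tracking and collision avoidance whenever the proximity graph stays connected and two gain conditions hold. We show by examples that both assertions are false as printed, and we give a short proof of a corrected theorem. Under the original hypotheses, one energy inequality shows that all velocities converge to the minimizer of a penalized cost. This limit is the optimal velocity once two missing factors are restored in the condition on the penalty gain, and no lower bound on the alignment gain is needed. The same inequality excludes collisions under an explicit condition on the initial state.

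## 1. Introduction

In distributed optimization, a network minimizes a sum of functions, each of which is held by a single agent. Nedić et al. [1] treated local constraint sets by projected subgradients. Wang and Elia [2] used integral feedback in continuous time. Lin et al. [3] studied nonsmooth continuous-time laws with convex constraints. Li et al. [4] analyzed signum coupling of first-order agents as an exact penalty.

Flocking adds requirements on the positions. Olfati-Saber [5] introduced smooth bounded potentials and excluded collisions when the initial energy is small. Wen et al. [6] preserved connectivity with bounded potentials and a large alignment gain. Rahili et al. [7] combined flocking with unconstrained optimization, using potentials that blow up at collisions. Yang et al. [8] combined bounded potentials with local constraint sets. Their main result, [8, Theorem 8], is the subject of this paper. Its proof, the only one known to us, uses three Lyapunov functions, a Laplacian eigenvalue estimate, and two applications of LaSalle's principle.

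That theorem cannot be proved verbatim, because it is false as printed. We make three contributions.

First, under the original hypotheses we identify the limit of the velocities. This gives a necessary and sufficient condition for the tracking claim of [8], and it proves the claim under a corrected bound on the penalty gain. The argument uses one energy function and one estimate of the distance to a constraint set. It needs no spectral graph theory, invariance principle, or separate consensus analysis.

Second, the same energy gives a condition on the initial state that excludes collisions. If the feasible set has an interior point, then for each connected, collision-free initial state, sufficiently large gains yield connectivity, collision avoidance, and optimal tracking together.

Third, we give a counterexample for each of the three changes that we make to the statement.

The proof adds a term linear in the positions to the usual flocking energy. This device is known. Shifted storage functions, combined with Barbalat's lemma, were used by Bürger et al. [9], who also showed that the agreement value of a passive network solves a convex program; see also [10]. The reduction of frequency synchronization to bounded phase differences for inertial Kuramoto oscillators [11] is a related idea. The analysis in [9] concerns a fixed graph and couplings that are passive with respect to a steady state. Our observation is that a connected proximity graph makes the linear term bounded, so no steady configuration and no convexity of the potential are required. The distance estimate is the first step of [8] with its constants corrected, and it is proved again below.

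Section 2 collects three textbook facts. Section 3 describes the problem and the original claim. Section 4 states and proves the theorem. Section 5 contains the counterexamples, and Section 6 concludes.

## 2. Notations and Preliminaries

*Notations.* The Euclidean norm, the 1-norm, and the maximum norm are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$. The function $\operatorname{sgn}$ acts componentwise. The projection onto a closed convex set $X$ is $P_X$. For a convex function $h$, the subdifferential $\partial h(v)$ consists of the vectors $\xi$ such that $h(y)\ge h(v)+\xi^T(y-v)$ for all $y$.

**Lemma 1.** *Let $X\subset\mathbb R^n$ be nonempty, closed, and convex. The convex 1-Lipschitz function $\rho(v)=\|v-P_X(v)\|$ is differentiable at each $v\notin X$, and its gradient is the unit vector $\nu=(v-P_X(v))/\rho(v)$.*

*Proof.* The set $X$ lies in the half-space $\{y:\nu^T(y-P_X(v))\le0\}$. Hence $\nu^T(y-P_X(v))\le\rho(y)\le\|y-P_X(v)\|$ for all $y$. The two bounds agree at $y=v$, and both have gradient $\nu$ there. □

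**Lemma 2** (see [12, Theorem 23.8]). *Let $h_1,\dots,h_m$ be proper convex functions on $\mathbb R^n$ whose domains have a common interior point. Then $\partial(\sum_i h_i)=\sum_i\partial h_i$. In particular, if $w$ minimizes $\sum_i h_i$, there are $p_i\in\partial h_i(w)$ with $\sum_i p_i=0$.*

**Lemma 3** (Barbalat; see [13, Lemma 8.2]). *A uniformly continuous integrable function on $[0,\infty)$ tends to zero.*

## 3. Problem Formulation

There are $N\ge2$ agents in $\mathbb R^n$ with dynamics

$$\dot x_i=v_i,\qquad \dot v_i=u_i. \tag{1}$$

Agents $i\ne j$ are neighbors in the graph $\mathcal G(t)$ exactly when $\|x_i-x_j\|<R$. We set $a_{ij}=1$ in that case and $a_{ij}=0$ otherwise. A collision is an equality $x_i(t)=x_j(t)$ with $i\neq j$. Agent $i$ holds a cost $f_i$ and a set $\Omega_i$, and the optimal velocity $v^*$ solves

$$\text{minimize } f(v)=\sum_{i=1}^N f_i(v)\quad\text{subject to } v\in\Omega=\bigcap_{i=1}^N\Omega_i. \tag{2}$$

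The standing hypotheses of [8] are as follows.

**Assumption 4.** Each $f_i$ is strictly convex and differentiable, and $\nabla f_i(v)=\sigma v+g_i(v)$, where $\sigma\ge0$ and $g_i$ is continuous with $\|g_i(v)\|<g$ for all $v$. Each $\Omega_i$ is closed, convex, and contained in the ball $\|v\|\le s$, and $\Omega\ne\emptyset$.

Thus $v^*$ exists and is unique.

**Definition 5.** The potential $V_{ij}=V_{ji}$ is a nonnegative $C^1$ function of $\sqrt{1+\|x_i-x_j\|^2}-1$. It has its unique minimum at a distance $d\in(0,R)$, is nonincreasing below $d$ and nondecreasing above $d$, and is constant beyond $R$. We write $V_{ij}^{c}$ for its value at $x_i=x_j$, and $Q$ for a common bound on the norms $\|\nabla_{x_i}V_{ij}\|$.

The algorithm of [8] is

$$u_i=-\sum_{j\ne i}a_{ij}\big[\nabla_{x_i}V_{ij}+\alpha\operatorname{sgn}(v_i-v_j)\big]-\nabla f_i(v_i)-\beta\frac{v_i-P_{\Omega_i}(v_i)}{\|v_i-P_{\Omega_i}(v_i)\|}, \tag{3}$$

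where the last term is zero for $v_i\in\Omega_i$. Theorem 8 of [8] asserts that all $v_i\to v^*$ and that no collision occurs, provided that $\mathcal G(t)$ is connected for all $t$ and

$$\alpha>\frac{4\|\Phi\|}{\lambda_2(L)},\qquad \beta>QN+\alpha N+s+g. \tag{4}$$

Here $\Phi$ stacks the gradients $\nabla f_i(v_i)$, and $\lambda_2(L)$ is the second smallest eigenvalue of the graph Laplacian.

Put $\rho_i(v)=\|v-P_{\Omega_i}(v)\|$ and $h_i=f_i+\beta\rho_i$.

**Remark 6.** Since (3) is discontinuous, solutions are understood in Filippov's sense [14]. They exist on $[0,\infty)$ because the right-hand side is measurable and grows at most linearly. For almost every $t$, a solution satisfies

$$\dot v_i=-\sum_{j\ne i}\big(\nabla_{x_i}V_{ij}+\alpha c_{ij}\big)-\xi_i,\qquad \xi_i=\nabla f_i(v_i)+\beta\nu_i\in\partial h_i(v_i), \tag{5}$$

for some vectors with

$$\nu_i\in\partial\rho_i(v_i),\qquad c_{ij}=-c_{ji},\qquad \|c_{ij}\|_\infty\le1,\qquad c_{ij}^T(v_i-v_j)\ge a_{ij}\|v_i-v_j\|_1. \tag{6}$$

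Indeed, (3) has this form with $c_{ij}=a_{ij}\operatorname{sgn}(v_i-v_j)$, since $\nabla_{x_i}V_{ij}=0$ when $a_{ij}=0$. Conditions (6) define a compact convex set at each state. They persist under limits of states, because $a_{ij}$ is lower semicontinuous. They therefore persist under Filippov's regularization.

## 4. Main Theorem and Convergence Analysis

Let $\beta>g$, as is the case under (4). Assumption 4 gives $h_i(v)\ge f_i(0)-g\|v\|+\beta(\|v\|-s)$. Hence the strictly convex function

$$H=\sum_i h_i=f+\beta\sum_i\rho_i$$

has a unique minimizer $w$. Since $H=f$ on $\Omega$, we have $w=v^*$ if and only if $w\in\Omega$. By Lemma 2, we can fix vectors

$$p_i\in\partial h_i(w)\quad\text{with}\quad\sum_i p_i=0. \tag{7}$$

For a given solution, put $r_{ij}=\min\{\|x_i-x_j\|,R\}$ and

$$B=\frac12\sum_i\|v_i(0)-w\|^2+\sum_{i<j}V_{ij}\big|_{t=0}+2(N-1)R\sum_i\|p_i\|.$$

**Theorem 7.** *Let Assumption 4 hold, and let $\alpha\ge0$ and $\beta>g$. Consider a solution of (1), (3) for which $\mathcal G(t)$ is connected for all $t\ge0$.*

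*(i) Every $v_i(t)$ converges to $w$. In particular, the velocities track $v^*$ if and only if $w\in\Omega$.*

*(ii) If*

$$\beta>\beta_*:=(N-1)(Q+\sqrt n\,\alpha)+\sigma s+g, \tag{8}$$

*then each $v_i$ enters $\Omega_i$ in finite time, remains there, and converges to $v^*$.*

*(iii) Agents $i$ and $j$ never collide if $V_{ij}^{c}+\alpha\, r_{ij}(0)>B$.*

The proof has three steps: velocity convergence, set convergence, and collision avoidance.

*Proof.* First, we prove velocity convergence. By (7) and strict convexity, the function

$$D_i(v)=h_i(v)-h_i(w)-p_i^T(v-w)$$

is nonnegative and vanishes only at $w$. Consider

$$E=\frac12\sum_i\|v_i-w\|^2+\sum_{i<j}V_{ij}+\sum_i p_i^Tx_i. \tag{9}$$

We differentiate along (5). The pair forces are antisymmetric in $i,j$, so the potential terms cancel. Also $\sum_ip_i^Tv_i=\sum_ip_i^T(v_i-w)$. Thus, almost everywhere,

$$\begin{aligned}\dot E&=-\alpha\sum_{i<j}c_{ij}^T(v_i-v_j)-\sum_i(\xi_i-p_i)^T(v_i-w)\\&\le-\alpha\sum_{i<j}a_{ij}\|v_i-v_j\|_1-\sum_iD_i(v_i),\end{aligned} \tag{10}$$

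where we used (6) and the subgradient inequality $\xi_i^T(v_i-w)\ge h_i(v_i)-h_i(w)$.

Whenever the graph is connected, $\|x_i-x_1\|\le(N-1)R$ for all $i$, and therefore

$$\Big|\sum_ip_i^Tx_i\Big|=\Big|\sum_ip_i^T(x_i-x_1)\Big|\le(N-1)R\sum_i\|p_i\|.$$

Integrating (10), and using connectivity only at the times $0$ and $T$, we obtain

$$\Big[\frac12\sum_i\|v_i-w\|^2+\sum_{i<j}V_{ij}\Big]_{t=T}+\int_0^T\Big(\alpha\sum_{i<j}a_{ij}\|v_i-v_j\|_1+\sum_iD_i(v_i)\Big)dt\le B. \tag{11}$$

All terms on the left are nonnegative. Hence $v_i$ is bounded, and by (5) so is $\dot v_i$. The function $t\mapsto D_i(v_i(t))$ is then uniformly continuous and integrable, so it tends to zero by Lemma 3. Every limit point of the bounded function $v_i$ is thus a zero of $D_i$. This proves (i).

Second, we prove set convergence. When $v_i\notin\Omega_i$, Lemma 1 shows that $\nu_i$ is the unit vector with $v_i=P_{\Omega_i}(v_i)+\rho_i(v_i)\nu_i$. Hence $\nu_i^T\nabla f_i(v_i)\ge-\sigma s-g$. Since $\|c_{ij}\|\le\sqrt n$, equation (5) gives, at almost every such time,

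$$\frac{d}{dt}\rho_i(v_i)=\nu_i^T\dot v_i\le\beta_*-\beta.$$

Under (8), $\rho_i(v_i)$ therefore reaches zero in finite time and stays there. By (i), $w$ belongs to every $\Omega_i$, so $w=v^*$. This proves (ii).

Third, we prove collision avoidance. Almost everywhere, $|\dot r_{ij}|\le a_{ij}\|v_i-v_j\|_1$, so (11) yields

$$V_{ij}\big|_{t=T}+\alpha\,|r_{ij}(T)-r_{ij}(0)|\le B. \tag{12}$$

A collision at time $T$ would give $V_{ij}^c+\alpha r_{ij}(0)\le B$. This proves (iii). □

**Remark 8.** Part (i) holds under the hypotheses of [8] as printed, so it settles the tracking claim in every instance covered by (4). Part (ii) drops the condition on $\alpha$ and inserts the factors $\sqrt n$ and $\sigma$ into the condition on $\beta$. For $n=1$ and $\sigma\le1$, (4) implies (8). No condition on $\alpha$ is needed because connectivity of a proximity graph already bounds the relative positions.

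A large $\alpha$ is useful for a different purpose: it makes the connectivity hypothesis true and keeps the agents apart.

**Corollary 9.** *Let Assumption 4 hold, and suppose that $w=v^*$ for some value $\beta=\beta_0>g$. This is so in the situation of Theorem 7(ii), and also whenever $\Omega$ has an interior point. For each initial state with distinct positions and connected $\mathcal G(0)$, there is an $\alpha_0$ with the following property. For all $\alpha>\alpha_0$ and $\beta\ge\beta_0$, every solution from that state stays connected, has no collision, and satisfies $v_i\to v^*$ for all $i$.*

*Proof.* Increasing $\beta$ increases $h_i$ without changing $h_i(v^*)$. Hence the vectors $p_i$ chosen for $\beta_0$ satisfy (7) at $v^*$ for all $\beta\ge\beta_0$. Thus $w=v^*$ for these $\beta$, and $B$ does not depend on the gains.

Choose $\delta>0$ so that $r_{ij}(0)>\delta$ for all pairs and $r_{ij}(0)+\delta<R$ for all edges of $\mathcal G(0)$. Put $\alpha_0=B/\delta$. Suppose that there is a first time $T$ at which some $r_{ij}$ differs from $r_{ij}(0)$ by $\delta$. All initial edges are still present at $T$, so (12) applies and gives $\alpha\delta\le B$, a contradiction. Thus no initial edge is lost and no collision occurs. Theorem 7(i) gives the convergence.

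It remains to check the case in which $\Omega$ has an interior point. Lemma 2, applied to $f$ and the indicator functions of the $\Omega_i$, gives outer normals $\eta_i$ to $\Omega_i$ at $v^*$ with $\nabla f(v^*)=-\sum_i\eta_i$. For all $y$,

$$f(y)\ge f(v^*)-\sum_i\eta_i^T(y-v^*)\ge f(v^*)-\sum_i\|\eta_i\|\rho_i(y).$$

So any $\beta_0>\max\{g,\|\eta_1\|,\dots,\|\eta_N\|\}$ will do. □

## 5. Examples

The following exact solutions contradict [8, Theorem 8]. They work for any potential as in Definition 5. In each of them the graph is complete at all times, so $\lambda_2(L)=N$. The bounds on $\|\Phi\|$ hold both along the solution and on $\Omega_1\times\dots\times\Omega_N$.

When the graph is complete, the velocity-dependent part of (3) is, almost everywhere, the negative gradient of the convex function $\alpha\sum_{i<j}\|v_i-v_j\|_1+\sum_ih_i(v_i)$. The Filippov regularization of such a gradient is the subdifferential [15, Proposition 2.2.7 and Theorem 2.5.1]. By Lemma 2, every choice allowed by (6) is then admissible.

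**Example 10** (collisions occur for all positive gains). Let $N=2$, let $\Omega_1=\Omega_2$ be the closed unit ball, and let $f_i(v)=\frac12\|v\|^2$. Then $\|\Phi\|\le\sqrt2$, so (4) and (8) hold for $\alpha>3$ and all large $\beta$.

Let $e$ be the first coordinate vector. At $x_1=-x_2=ye$, write $-\nabla_{x_1}V_{12}=F(y)e$. The function $F$ is continuous and $F(0)=0$. By Peano's theorem, the problem

$$\ddot y=F(y)+\alpha-\dot y,\qquad y(0)=\dot y(0)=0$$

has a solution on some interval $[-\tau,0]$. Since $\ddot y(0)=\alpha>0$, we may shrink $\tau$ so that $0<2y<R$ and $-1<\dot y<0$ on $[-\tau,0)$. Extend $y$ by zero to positive times.

Then $x_1(t)=-x_2(t)=y(t-\tau)e$ solves (1), (3). The agents start at distinct points with feasible velocities, meet at time $\tau$, and stay together. Thus a bounded potential cannot exclude collisions without a condition on the initial state.

The next two examples use a common construction. Let $\alpha>Q$, and suppose that vectors $z,q$ satisfy

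$$\|q\|_\infty\le\alpha-Q,\qquad-(N-1)q\in\partial h_1(z),\qquad q\in\partial h_j(z)\quad(j\ge2). \tag{13}$$

Place the agents at distinct points with mutual distances below $R$, and give each the velocity $z$. We can choose $c_{ij}=-c_{ji}\in[-1,1]^n$ so that, for $i<j$, the force $\nabla_{x_i}V_{ij}+\alpha c_{ij}$ equals $q$ if $i=1$ and equals $0$ otherwise. With the subgradients in (13), equation (5) gives $\dot v_i=0$ for all $i$. Hence the rigid motion $x_i(t)=x_i(0)+tz$ is a solution. Moreover $z=w$, so by Theorem 7(i) every solution that stays connected has the same limiting velocity.

**Example 11** (the factor $\sqrt n$ cannot be omitted). Let $n=2$, $N=4$, $e=(1,1)^T/\sqrt2$, and $b=(1,-1)^T/\sqrt2$. Let $\Omega_1$ be the closed unit disc centered at $e$, and let $\Omega_2=\Omega_3=\Omega_4$ be the segment $[-b,b]$. Then $\Omega=\{0\}$ and $v^*=0$. Put

$$\gamma=3\sqrt2(\alpha-Q),\qquad z=\frac{b}{1+\gamma},\qquad\beta=\gamma\sqrt{1+\|z\|^2}.$$

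Take $f_1(v)=\frac12\|v-b\|^2$ and $f_j(v)=\frac12\|v-z\|^2$ for $j\ge2$. Assumption 4 holds with $\sigma=1$ and $s=g=2$, and $\|\Phi\|\le6$. Since $3\sqrt2>4$, both inequalities in (4) hold for all large $\alpha$.

Let $q=\gamma e/3$, so that $\|q\|_\infty=\alpha-Q$. We have

$$\nabla h_1(z)=z-b+\gamma(z-e)=-3q.$$

For $j\ge2$, we have $\nabla f_j(z)=0$, the point $z$ lies on the segment, and $q$ is orthogonal to the segment with $\|q\|\le\beta$. So $q\in\partial h_j(z)$. Thus (13) holds, and the group moves forever with velocity $z\ne v^*$.

**Example 12** (the factor $\sigma$ cannot be omitted). Let $n=1$, $N=400$, $\sigma=2\alpha$, and $f_i(v)=\sigma v^2/2$. Let $\Omega_1=[3/2,2]$ and $\Omega_j=[1,2]$ for $j\ge2$. Then $v^*=3/2$, and we may take $s=2$ and $g=1$. Put

$$z=1,\qquad q=\alpha-Q,\qquad\beta=\sigma+(N-1)q=(N+1)\alpha-(N-1)Q.$$

Since $\|\Phi\|\le2\sigma\sqrt N=80\alpha$, we have $4\|\Phi\|/\lambda_2(L)\le0.8\alpha$. The second inequality in (4) holds once $\alpha>(2N-1)Q+3$.

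Finally, $h_1'(1)=\sigma-\beta=-(N-1)q$, and $\partial h_j(1)=[\sigma-\beta,\sigma]$ contains $q$ for $j\ge2$. Thus (13) holds, and the group moves forever with velocity $1\ne v^*$.

## 6. Conclusion

Under the hypotheses of [8], the velocities converge to the minimizer of the penalized cost $f+\beta\sum_i\rho_i$. The proof rests on the energy (9), whose linear term is bounded as long as the proximity graph is connected. The limit is the optimal velocity under the corrected condition (8), and collisions are excluded by the initial-state condition in Theorem 7(iii). The examples show that neither conclusion follows from the printed conditions (4) alone.
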